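# Minimax Rates and Efficiency of Maximum Approximate Bernstein Likelihood Estimation in the Proportional Hazards Model for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an oracle inequality for the maximum approximate Bernstein likelihood estimator in Cox's model under general noninformative censoring. In it, a model of degree $m$ counts as only $\sqrt{m\log n}$ parameters. With the degree chosen by penalized likelihood, the estimator attains the exact minimax rate at every Hölder smoothness, for exact observations and for interval censoring with or without separated inspection times. Under regularity conditions on the censoring, the same fit estimates the regression coefficients efficiently and obeys an exact law of the iterated logarithm. This sharpens the regression part of the main theorem of Guan (2019). The other part of that theorem, an almost parametric rate for the baseline, is shown to be unattainable by any estimator.

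**Key Words and Phrases:** Adaptive Estimation, Bernstein Polynomial Model, Interval Censoring, Law of the Iterated Logarithm, Minimax Rate, Proportional Hazards, Semiparametric Efficiency.

## 1 Introduction

When event times are interval censored, the semiparametric maximum likelihood estimate of the baseline in the model of Cox (1972) is a step function. It yields efficient regression coefficients, but its own squared error is of order $n^{-2/3}$ however smooth the baseline is (Huang, 1996; Zeng et al., 2016). Spline sieves do better when the number of knots is matched in advance to the smoothness (Zhang et al., 2010; see Wu and Halabi, 2026, for testing). Both Zhang et al. and Zeng et al. require consecutive inspections to be separated by a fixed gap. The unseparated case was studied without covariates by Geskus and Groeneboom (1999) and Birgé (1999). For current status data, adaptation to unknown smoothness was obtained by Brunel and Comte (2009) and Plancade (2011). Ma and Kosorok (2006) obtained it in Cox's model with current status data, together with asymptotic normality of the coefficients.

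Guan (2019) models the baseline density by a Bernstein polynomial of degree $m$ and calls the resulting estimator the maximum approximate Bernstein likelihood estimator (MABLE). His main result, Theorem 4, concerns a baseline of smoothness $\rho$ and any degree $m\ge Cn^{1/\rho}$. It asserts that $\|\hat\gamma-\gamma_0\|^2$ and a squared distance $D_i^2$ for the baseline are both $O(n^{-1+\epsilon})$ almost surely. A limit distribution is given only when the baseline is known. Other analyses of Bernstein sieves balance $m$ parameters against the approximation order of Lorentz (1963) and reach slower than minimax rates (Ghosal, 2001; Zhou et al., 2017). For interval censoring the resulting squared rate is $n^{-(\rho+1)/(\rho+2)}$. For uncensored data, rates within a logarithm of minimax have been obtained by modifying the beta mixture (Kruijer and van der Vaart, 2008; Rousseau, 2010).

We show that the unmodified mixture is optimal. A single data-driven fit attains the minimax rate with no logarithmic loss, adapts to both the smoothness and the censoring scheme, and is efficient for $\gamma$. The inspections need not be separated. For regular inspection laws, Guan's bound $n^{-1+\epsilon}$ on $\|\hat\gamma-\gamma_0\|^2$ becomes $n^{-1}\log\log n$ with the exact constant, and the required degree falls from $n^{1/\rho}$ to $n^{1/(\rho+2)+\epsilon}$. His bound on $D_i^2$ is false as stated, and we replace it by the minimax rate.

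## 2 Methodology

### 2.1 Proportional Hazards Model

Let the covariate $X$ have support $\mathcal X\subset\mathbb R^d$. Given $X=x$, the event time $T$ has density $f_0(t|x)$ and survival function
$$S_0(t|x)=\exp\{-e^{\gamma_0^\top x}\Lambda_0(t)\}.\tag{1}$$
A subject is monitored on a random set $W\subset[0,1]$ that is independent of $T$ given $X$. This set contains $0$ and is a finite union of points and closed intervals. Put
$$L=\max\{t\in W:t\le T\},\quad R=\min\{t\in W:t\ge T\},\quad U=\max W,\quad G=\min(R-L,1),$$
with $\min\emptyset=\infty$. Guan's conditions (C0), (C1) and (C2) correspond to $W=[0,1]$ with $T\le1$, to $W=\{0,Y\}$, and to $W=\{0,Y_1,Y_2\}$. His inspection times lie in an interval $[\tau_l,1]$ with $\tau_l>0$.

Let $z_1,\dots,z_n$ be independent copies of $(X,W,L,R)$, with covariates $x_i$, law $P$ and empirical measure $\mathbb P_n$. For a function $u$ on $[0,1]$, set $u(\infty)=0$ and
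$$\nabla u=u(L)-u(R)\ \text{ if }L<R,\qquad \nabla u=-u'(L)\ \text{ if }L=R.\tag{2}$$
Given $(X,W)$, put Lebesgue measure on $W$ and unit mass on each component of $[0,\infty)\setminus W$. Integrating over $(X,W)$ gives a measure $\nu$. By telescoping, $\int\nabla u\,d\nu=\mathrm Eu(0)$ for absolutely continuous $u$, which may depend on $X$.

A parameter is a triple $\theta=(\gamma,x_0,S)$. Here $\gamma\in\Gamma=\{\|\gamma\|\le B\}$, $x_0\in\mathcal X$, and $S$ is an absolutely continuous survival function restricted to $[0,1]$. Write
$$\eta(x)=e^{\gamma^\top(x-x_0)},\qquad S_\theta(t|x)=S(t)^{\eta(x)},\qquad q_\theta=\nabla S^{\eta(X)}.$$
Then $q_\theta$ is a probability density with respect to $\nu$, and the loglikelihood is $\ell(\theta)=\sum_i\log q_\theta(z_i)$. For any $x_0$, the truth is $\theta_0=(\gamma_0,x_0,S_0)$ with $S_0=S_0(\cdot|x_0)$. Its density is $q_0$, and $r_\theta=q_\theta/q_0$.

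We call $\theta$ *admissible* if $\eta(x_i)\ge1$ for all $i$. When $\eta\ge1$, the map $S\mapsto(\nabla S^\eta)^{1/\eta}$ is concave. For $L=R$ it is a multiple of a weighted geometric mean of $S(L)$ and $-S'(L)$. For $L<R$ concavity follows from the convexity of $\{(u,v,w)\in\mathbb R_+^3:(v^\eta+w^\eta)^{1/\eta}\le u\}$. This refines the concavity in Guan's Lemma 1.

### 2.2 Approximate Bernstein Polynomial Model

Let $\beta_{mi}(t)=(m+1)\binom mit^i(1-t)^{m-i}$ and $f_p=\sum_{i=0}^mp_i\beta_{mi}$. The model of degree $m$ is
$$\mathcal B_m=\Big\{1-\int_0^{\,\cdot}f_p:\ p_i\ge0,\ \sum_ip_i\le1\Big\}.$$
These sets are convex and increase with $m$. As in Guan's algorithm, the baseline $x_0$ is a sample covariate that minimizes $\gamma^\top x_i$. The MABLE $\hat\theta_m=(\hat\gamma_m,\hat x_0,\hat S_m)$ is any maximizer of $\ell$ over $\gamma\in\Gamma$ and $S\in\mathcal B_m$ under this rule. It exists by compactness and is admissible.

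Throughout, $n$ is large and $c,C$ are positive constants whose values may change. Put
$$K_m=\sqrt{m\log n},\qquad k_m=\sqrt{m\log m}.$$
For $\rho=j+\alpha$ with $j$ a nonnegative integer and $\alpha\in(0,1]$, let $C^\rho$ be the space of functions on $[0,1]$ with $\alpha$-Hölder $j$th derivative. Let $\mathcal C_k$ be the set of nonincreasing polynomials $S$ on $[0,1]$ of degree at most $k$ with $S(0)=1$ and $S(1)\ge0$. The following lemma shows that the size and the accuracy of $\mathcal B_m$ are governed by matching numbers.

**Lemma 1.** *(a) For $\log n\le m\le n^2$ there is $k\le CK_m$ such that every $S\in\mathcal B_m$ has an $\bar S\in\mathcal C_k$ with $\bar S\ge S/(1+n^{-1})$ and $-\bar S'\ge-S'/(1+n^{-1})$.*

*(b) If $\varphi\in C^\rho$ is positive and $m$ is large, there is $p$ with $c\le mp_i\le C$, $\int_0^1f_p=\int_0^1\varphi$, and*
$$\|f_p-\varphi\|_\infty\le Ck_m^{-\rho},\qquad \Big\|\int_0^{\,\cdot}(f_p-\varphi)\Big\|_\infty\le Ck_m^{-\rho-1}.$$
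*The constants depend only on $\rho$, $\min\varphi$ and $\|\varphi\|_{C^\rho}$. If $\varphi$ is analytic on $[0,1]$, both errors can be made $O(e^{-ck_m})$.*

### 2.3 Model Selection

We select the degree by penalized likelihood, in the manner of Barron et al. (1999):
$$\hat m\in\arg\max_{m\in\mathcal M}\{\ell(\hat\theta_m)-\kappa K_m\},\qquad\mathcal M=\{m:\log^3n\le m\le n^2\}.\tag{3}$$
The constant $\kappa\ge\kappa_0$ is fixed, with $\kappa_0$ given by Theorem 1.

## 3 Asymptotic Results

### 3.1 Some Assumptions and Conditions

**(B1)** $\|X\|\le B$ and $\|\gamma_0\|<B$. This is assumed throughout.

**(B2)** The hazard $\lambda_0=\Lambda_0'$ is positive on $[0,1]$ and belongs to $C^\rho$, for some $\rho>0$.

**(B2′)** $T\le1$ and $f_0(t|x)=t^i(1-t)^j\varphi(t)$, where the nonnegative integers $i,j$, the norm $\|\varphi\|_{C^\rho}$ and $1/\min\varphi$ are bounded uniformly in $x$. This replaces (B2) under (C0).

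**(B3)** $\mathrm E\{\mathrm{Var}(X|U)1(U>0)\}$ is positive definite.

Efficiency is proved under either of the following censoring conditions.

**(IC)** $W=\{0,U_1,\dots,U_N\}$, where $0<\tau_l\le U_1<\dots<U_N\le1$ and $N\ge1$ is random and bounded. Given $X=x$, $U_1$ has density $g_1(u|x)$. The expected number of consecutive pairs $(U_{j-1},U_j)$, $j\ge2$, in $du\,dv$ is $g_2(u,v|x)\,du\,dv$. Both functions are bounded and Lipschitz on $\tau_l\le u\le v\le1$, uniformly in $x$. With $\bar g_j=\mathrm Eg_j(\cdot|X)$, the inspection intensity $\bar g_1(v)+\int_{\tau_l}^v\bar g_2(u,v)du$ is bounded away from zero on $[\tau_l,1]$.

**(RC)** $W=[0,U]$ and $\rho\ge1$. The function $t\mapsto P(U\ge t|X=x)$ is Lipschitz and bounded away from zero on $[0,1]$, uniformly in $x$.

### 3.2 Some Statistical Distances

Let $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2d\nu$ and $h(\theta)=h(q_\theta,q_0)$. The approximation error $A_m$ is the infimum of $Pe^2$ over functions $0\le e\le1/2$ of the observation such that, for every $x_0\in\mathcal X$, some $S\in\mathcal B_m$ satisfies
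$$|q_{(\gamma_0,x_0,S)}-q_0|\le e\,q_0 .\tag{4}$$
It is infinite if there is no such $e$. The censoring enters our bounds through
$$\omega(\epsilon)=\mathrm E\min(1,\epsilon/G)^2,$$
which lies in $[\epsilon^2,1]$ for $\epsilon\le1$.

**Lemma 2.** *For large $m$, $A_m\le Ck_m^{-2\rho}\omega(1/k_m)$ under (B2), and $A_m\le Ck_m^{-2\rho}$ under (B2′). If $\lambda_0$ is positive and analytic on $[0,1]$, then $A_m\le Ce^{-ck_m}$.*

**Lemma 3.** *Under (B2) and (B3), every $\theta$ satisfies*
$$\|\gamma-\gamma_0\|^2+\mathrm E\sup_{t\in W,\,x\in\mathcal X}|S_\theta(t|x)-S_0(t|x)|^2\le Ch^2(\theta).$$

Guan's $D_1^2$ and $D_2^2$ are weighted mean squares of $S-S_0$ at the inspection times. Under (B2) the weights are bounded above and away from zero. Lemma 3 therefore gives $D_i^2\le Ch^2$ for $i=1,2$.

**Theorem 1.** *There are $C$ and $\kappa_0\ge1$, depending only on $B$ and $d$, such that with probability at least $1-Cn^{-2}$,*
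$$h^2(\hat\theta_m)\le C(A_m+K_m/n)\quad\text{for all }m\ge\log n,\tag{5}$$
$$h^2(\hat\theta_{\hat m})+K_{\hat m}/n\le C\kappa\min_{m\in\mathcal M}(A_m+K_m/n).\tag{6}$$
*Under (B2) and (IC), with $C$ now depending on these conditions, also*
$$h^2(\hat\theta_m)\le C(A_{m\wedge n^2}+n^{-2/3}\log^{1/3}n)\quad\text{for all }m\ge\log n.\tag{7}$$

Inequalities (5) and (6) need no regularity of the censoring law and no lower bound on the fitted survival function. Now define
$$\mathcal R_n=\min_{k\ge1}\{k^{-2\rho}\omega(1/k)+k/n\}.\tag{8}$$
The table evaluates this rate in three designs. Every (IC) design is of type II or III.

| Design | $\omega(\epsilon)\asymp$ | $\mathcal R_n\asymp$ |
|---|---|---|
| I. $P(t\in W)\ge c$ for all $t$ in some interval | $1$ | $n^{-2\rho/(2\rho+1)}$ |
| II. (IC) with $\bar g_2(u,u)\equiv0$ | $\epsilon^2$ | $n^{-(2\rho+2)/(2\rho+3)}$ |
| III. (IC) with $\bar g_2(u,u)\not\equiv0$ | $\epsilon^2\log(1/\epsilon)$ | $n^{-(2\rho+2)/(2\rho+3)}(\log n)^{1/(2\rho+3)}$ |

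**Theorem 2.** *Under (B2), $\mathrm Eh^2(\hat\theta_{\hat m})\le C\mathcal R_n$, and almost surely $h^2(\hat\theta_{\hat m})\le C\mathcal R_n$ for all large $n$. The constant is uniform over hazards bounded in $C^\rho$ and away from zero. The same bounds hold with the rate $n^{-2\rho/(2\rho+1)}$ under (B2′), and with the rate $n^{-1}\log^2n$ if $\lambda_0$ is positive and analytic on $[0,1]$.*

**Theorem 3.** *Consider design I, II or III, with $\mathcal R_n$ as in the table. Let $\gamma_0=0$, and let the density of $T$ on $[0,1]$ range over*
$$\mathcal F=\Big\{f:\int_0^1f=\pi_0,\ \|f-\pi_0\|_{C^\rho}\le\pi_0/2\Big\}.$$
*Here $\pi_0\in(0,1)$, and $\pi_0=1$ is also allowed in design I. Every sequence of estimators $\tilde q_n$ satisfies*
$$\liminf_n\ \sup_{f\in\mathcal F}P_f\{h^2(\tilde q_n,q_0)\ge c\mathcal R_n\}\ge1/2 .$$
*For every $\epsilon_n=o(\mathcal R_n)$ there is also a single $f\in\mathcal F$ with $P_f\{h^2(\tilde q_n,q_0)>\epsilon_n\}>1/4$ for infinitely many $n$. In design II both statements hold as well for estimators $\tilde S_n$ of $S_0$ under the loss $\int_{\tau_l}^1(\tilde S_n-S_0)^2$.*

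Let $\tilde\ell$ be the efficient score for $\gamma$, constructed in Lemma 5, and let $\mathcal I=P\tilde\ell\tilde\ell^\top$. For a fixed $\epsilon\in(0,1/10)$ put
$$\mathcal N_n=\{m:m\ge n^{1/(\rho+2)+\epsilon}\}\ \text{ under (IC)},\qquad \mathcal N_n=\{m:n^{1/(\rho+1)+\epsilon}\le m\le n^{1-\epsilon}\}\ \text{ under (RC)}.$$

**Theorem 4.** *Assume (B2), (B3), and either (IC) or (RC). Then $\mathcal I$ is positive definite and*
$$\sup_{m\in\mathcal N_n\cup\{\hat m\}}\|\hat\gamma_m-\gamma_0-\mathcal I^{-1}\mathbb P_n\tilde\ell\|=o(n^{-1/2})\quad a.s.\tag{9}$$
*Hence, for $m=\hat m$ and for any possibly data-dependent $m\in\mathcal N_n$, we have $\sqrt n(\hat\gamma_m-\gamma_0)\to N(0,\mathcal I^{-1})$ in distribution and*
$$\limsup_n\frac{n\|\hat\gamma_m-\gamma_0\|^2}{2\log\log n}=\lambda_{\max}(\mathcal I^{-1})\quad a.s.\tag{10}$$

**Remark 1.** Guan's Remark 1 leaves open how much information is lost because the baseline is unknown. Theorem 4 answers this under (IC) and (RC): the MABLE has exactly the semiparametric information. Standard errors should be based on $\mathcal I$, since the information for a known baseline is in general larger.

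## 4 Examples

### 4.1 Case 1 and Case 2 Data

Assume (B2) and (B3). Under (C1) we have $G\ge\tau_l$, so $\omega(\epsilon)\le C\epsilon^2$ for every inspection law. The selected MABLE therefore has $D_1^2=O(n^{-(2\rho+2)/(2\rho+3)})$ almost surely. The same holds for $D_2^2$ under (C2) with separated inspections. For a Lipschitz hazard this is $n^{-4/5}$, against $n^{-2/3}$ for the step function and for the earlier Bernstein bound.

### 4.2 Failure of the Almost Parametric Rate

Take $\gamma_0=0$ and a bounded nondegenerate $X$ independent of $W$. Consider (C0) with $\pi_0=1$, or a type II design satisfying (C1) or (C2). In the censored cases, extend each $f\in\mathcal F$ beyond $1$ as a positive density of the same smoothness. Guan's assumptions then hold, his approximation assumption by Lemma 1(b).

Under (C0), $D_0^2$ dominates a chi-square distance between the baseline densities, and hence their squared Hellinger distance. In design II, $D_1^2$ and $D_2^2$ dominate $c\int_{\tau_l}^1(S-S_0)^2$. Let $\epsilon<1/(2\rho+3)$ and apply Theorem 3 with $\epsilon_n=n^{-1+\epsilon}\log n$. Whatever the estimator, the assertion $D_i^2=O(n^{-1+\epsilon})$ a.s. fails for some fixed $f$, in each of the three cases.

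For $i=1,2$, Theorem 2 and Lemma 3 recover the assertion at the degree $\hat m$ when $\lambda_0$ is positive and infinitely differentiable.

### 4.3 Right-Censored Data

Under (RC), $\mathcal I^{-1}\tilde\ell$ is the influence function of the partial likelihood estimator. The selected MABLE of $\gamma$ is thus equivalent to Cox's estimator to first order, while the fitted distribution attains the minimax rate of design I.

## 5 Concluding Remarks

The positivity of the Bernstein coefficients reduces the effective dimension from $m$ to $\sqrt{m\log n}$. When $m$ grows as a power of $n$, the model approximates positive Hölder functions as well as unrestricted polynomials of that dimension. This is why no logarithm is lost.

Some limitations remain. Theorem 4 needs regularity of the inspection law that Guan does not assume, and it does not cover (C0), where survival vanishes at the end of follow-up. Under (C0) we bound the Hellinger distance rather than $D_0$. The constant $\kappa_0$ has not been calibrated for small samples.

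## 6 Appendix

Put $b=e^{2B^2}$, so that $1/b\le\eta\le b$. For functions of the observation, $\|\cdot\|_2$ is the $L_2(P)$ norm.

### 6.1 Proof of Lemma 1

Let $M_mg=(m+1)^{-1}\sum_i\beta_{mi}\int_0^1\beta_{mi}g$ be the Durrmeyer operator, and let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. By Derriennic (1981), $M_m\phi_j=\lambda_{mj}\phi_j$ for $j\le m$, where
$$\lambda_{mj}=\frac{m!\,(m+1)!}{(m-j)!\,(m+j+1)!}=\prod_{l>m}\Big(1-\frac{j(j+1)}{l(l+1)}\Big)\le e^{-j(j+1)/(m+1)}.\tag{11}$$
The product form follows by computing $\lambda_{l-1,j}/\lambda_{lj}$ (compare Berens and Xu, 1991).

(a) We have $\sum_i(\int\beta_{mi}\phi_j)^2=(m+1)\lambda_{mj}$ and $\|\phi_j\|_\infty=\sqrt{2j+1}$. So the Legendre partial sum $\Pi_kf$ of $f=-S'$ satisfies
$$\|f-\Pi_kf\|_\infty\le2(m+1)^2e^{-k^2/(2m+2)}.\tag{12}$$
This is at most $1/n$ for some $k\le CK_m$. Let $\bar S$ have density $(\Pi_kf+n^{-1})/(1+n^{-1})$. This density dominates $f/(1+n^{-1})$, and $\bar S(1)=S(1)/(1+n^{-1})$. Thus $\bar S\in\mathcal C_{k+1}$ has both properties.

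(b) The operator $Dg=-\{t(1-t)g'\}'$ has $D\phi_j=j(j+1)\phi_j$. With $t=(1-\cos y)/2$ it equals $-d^2/dy^2-\frac12(1-2t)\,d/dt$. By the inequalities of Bernstein and Markov, its sup-norm operator norm on polynomials of degree at most $k$ is at most $2k^2$. By (11), $M_m^{-1}=\prod_{l>m}\{I-D/(l^2+l)\}^{-1}$ on that space. Hence
$$\|M_m^{-1}-I\|\le e^{4k^2/m}-1\qquad\text{for }k\le m/2 .$$

We use simultaneous approximation (Trigub, 1962): for $\Phi\in C^{\rho+1}$ there are polynomials $Q_k$ of degree at most $k$ with $\|\Phi^{(i)}-Q_k^{(i)}\|_\infty\le Ck^{i-\rho-1}\|\Phi\|_{C^{\rho+1}}$ for $i=0,1$. Apply this to $\Phi=\int_0^{\,\cdot}\varphi$, add a linear function to match $\Phi$ at $0$ and $1$, and differentiate. This gives polynomials $P_j$ of degree at most $2^j$ with
$$\int_0^1P_j=\int_0^1\varphi,\qquad\|P_j-\varphi\|_\infty\le C2^{-j\rho},\qquad\Big\|\int_0^{\,\cdot}(P_j-\varphi)\Big\|_\infty\le C2^{-j(\rho+1)}.$$
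Let $\rho'=\min(\rho,1)$, and let $l$ be the largest integer with $4^{l+1}\le(\rho'/4)m\log m$. Summing over the differences $P_j-P_{j-1}$, with $P_{-1}=0$, gives
$$\|(M_m^{-1}-I)P_l\|_\infty\le Cm^{\rho'/4}\sum_{j=0}^l2^{-j\rho'}\min(1,4^j/m)\le Cm^{-\rho'/4}.$$
So $g=M_m^{-1}P_l$ tends uniformly to $\varphi$, and $P_l=f_p$ with $p_i=(m+1)^{-1}\int\beta_{mi}g\asymp1/m$. Since $2^l\asymp k_m$, the error bounds follow. For analytic $\varphi$, use the same argument with polynomials $P_j$ of error $O(e^{-c2^j})$. ∎

### 6.2 Proof of Lemma 2

Under (B2), $q_0\asymp G$ when $G>0$ and $q_0\asymp1$ when $G=0$. Therefore
$$|\nabla u|/q_0\le C\min(\|u'\|_\infty,\|u\|_\infty/G)\qquad\text{if }u(0)=0.\tag{13}$$
Let $S_m^*\in\mathcal B_m$ be given by Lemma 1(b) with $\varphi=f_0(\cdot|x_0)$. The constants are uniform in $x_0$. The conditions on $(x_0,p)$ are closed, so $S_m^*$ can be chosen measurably in $x_0$. Applying (13) to $(S_m^*)^\eta-S_0^\eta$ at $\gamma=\gamma_0$ gives (4) with $e=Ck_m^{-\rho}\min\{1,1/(k_mG)\}$. The analytic case is the same.

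Under (B2′), approximate $\varphi$ in degree $m-i-j$, multiply by $t^i(1-t)^j$, and normalize. The resulting density has nonnegative Bernstein coefficients and relative error $O(k_m^{-\rho})$. The same relative error then holds for $S$, for $\eta S^{\eta-1}S'$, and for $q$. ∎

### 6.3 Proof of Lemma 3

Given $(X,W)$, each event $\{T>t\}$ with $t\in W$ is determined by $(L,R)$. Total variation is at most the Hellinger distance, so
$$\mathrm E\sup_{t\in W}|S_\theta(t|X)-S_0(t|X)|^2\le h^2(\theta).\tag{14}$$
Choose $u_0>0$ such that $\mathrm E\{\mathrm{Var}(X|U)1(U\ge u_0)\}$ is positive definite. On $\{U\ge u_0\}$, the $\log(-\log)$ transform of $S_0(U|X)$ is bounded. That of $S_\theta(U|X)$ differs from it by $y=(\gamma-\gamma_0)^\top X+\chi(U)$, for some possibly infinite $\chi$. Hence (14) gives $\mathrm E\{\min(1,y^2);U\ge u_0\}\le Ch^2$.

Let $X'$ be a conditionally independent copy of $X$ given $U$, with corresponding $y'$. By (B1),
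$$|(\gamma-\gamma_0)^\top(X-X')|\le C\{\min(1,|y|)+\min(1,|y'|)\}.$$
Squaring and integrating gives $\|\gamma-\gamma_0\|\le Ch$.

Finally, $S_\theta(t|x)=S_\theta(t|X)^{\exp\{\gamma^\top(x-X)\}}$. For $s\in[0,1]$, $s_0\in[c,1]$ and $v,v_0\in[1/b,b]$ we have $|s^v-s_0^{v_0}|\le C(|s-s_0|+|v-v_0|)$. Together with (14), this gives the remaining bound. ∎

### 6.4 Proof of Theorem 1

The main step is a uniform bound on the likelihood ratio. Its proof combines averaging with the true density (Birgé and Massart, 1993) and shrinking a convex body toward one of its points (Blum and Kalai, 1999).

**Lemma 4.** *With probability at least $1-Cn^{-2}$, the following hold for all admissible $\theta=(\gamma,x_0,S)$. If $S\in\mathcal B_m$ and $\log n\le m\le n^2$, then*
$$\ell(\theta)-\ell(\theta_0)\le-cnh^2(\theta)+C_0K_m.\tag{15}$$
*For every absolutely continuous survival function $V$ and $t\in[0,1]$,*
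$$h^2(\gamma,x_0,(1-t)S+tV)\le C\{h^2(\theta)+t\,h^2(\gamma,x_0,V)+n^{-1}\log n\}.\tag{16}$$
*The constants depend only on $B$ and $d$.*

*Proof. Step 1: a concave criterion.* Put $\psi(r)=b\log\{(1+r^{1/b})/2\}$. The power mean inequality gives
$$\max(\tfrac12\log r,-b\log2)\le\psi(r)\le\log\{(1+r)/2\}.$$
For densities $q,q'$ we have $h^2(q,(q+q')/2)\ge h^2(q,q')/16$. Also $\min(1/y,2^b)\le2-y+2^b(y-1)^2$ for $y\ge0$. With $h=h(q,q')$, these facts give
$$\int e^{\psi(q'/q)/2}q\,d\nu\le e^{-h^2/32},\qquad\int e^{-\psi(q'/q)}q\,d\nu\le e^{Ch^2}.\tag{17}$$
By Jensen's inequality, $J(q,q')=-\int\psi(q'/q)q\,d\nu$ satisfies
$$h^2(q,q')/16\le J(q,q')\le Ch^2(q,q').\tag{18}$$

*Step 2: a fixed exponent.* Fix a function $\eta:\mathcal X\to[1,b]$, an integer $k$ and a number $y\ge1$. Write $q_S=\nabla S^\eta$, $h(S)=h(q_S,q_0)$ and $M(S)=n\mathbb P_n\psi(q_S/q_0)$. By Section 2.1, $M$ is concave, and $S\mapsto J(q,q_S)$ is convex for every $q$. The latter is bounded by $b\log2$.

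For $t=2^j/n$, $0\le j\le C\log n$, let $\mathcal A_t=\{S\in\mathcal C_k:J(q_0,q_S)<t\}$. This set is convex. If nonempty, it contains a small homothetic copy of $\mathcal C_k$, and so carries a $k$-dimensional uniform law $\pi_t$. Apply (17), (18), Fubini's theorem and Markov's inequality to $\int e^{M/2+nh^2/32}d\pi_t$ and to $\int e^{-M}d\pi_t$, and then Jensen's inequality to the second. Outside probability $Ce^{-y}\log n$, for all these $t$,
$$\int e^{M(S)/2+nh^2(S)/32}d\pi_t(S)\le e^y,\qquad\int M\,d\pi_t\ge-Cnt-y.\tag{19}$$

Given $S_1\in\mathcal C_k$, take the least $t$ with $S_1\in\mathcal A_t$. Then $t\le Ch^2(S_1)+1/n$. Let $S_\lambda=(1-\lambda)S_1+\lambda S$ with $S\sim\pi_t$. The law of $S_\lambda$ is at most $\lambda^{-k}\pi_t$, so (19) and Jensen's inequality give
$$\int\{M(S_\lambda)/2+nh^2(S_\lambda)/32\}d\pi_t(S)\le y+k\log(1/\lambda).$$
By (18) and convexity, $h^2(q_{S_1},q_{S_\lambda})\le16\lambda J(q_{S_1},q_S)\le C\lambda t$. Thus $h^2(S_\lambda)\ge h^2(S_1)/2-C\lambda t$. Using the concavity of $M$ and the second part of (19), we get
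$$\tfrac12(1-\lambda)M(S_1)+\tfrac1{64}nh^2(S_1)\le C\lambda nt+2y+k\log(1/\lambda).$$
Take $\lambda$ to be a small constant. Then, for all $S_1\in\mathcal C_k$,
$$n\mathbb P_n\log(q_{S_1}/q_0)\le2M(S_1)\le-cnh^2(S_1)+C(k+y).$$

*Step 3: discretization.* Choose $n^C$ affine functions $u$ such that every $\eta(x)=e^{\gamma^\top(x-x_0)}$ satisfies $u\le\log\eta\le u+1/n$ on $\mathcal X$ for one of them. Put $\bar\eta=e^{\max(u,0)}$.

If $\theta$ is admissible, then $1\le\bar\eta\le\eta$ at all $x_i$, and no $x_i$ lies in $\{u<-1/n\}$. By a union bound, outside probability $n^{-2}$, each such empty set has probability at most $Cn^{-1}\log n$. Off this set, $|\log(\eta/\bar\eta)|\le1/n$.

For $\eta_1\le\eta_2$ we have $\nabla S^{\eta_1}\ge(\eta_1/\eta_2)\nabla S^{\eta_2}$. Moreover, $q'\ge(1-\delta)q$ implies $h^2(q,q')\le2\delta$. So, for every $S$, replacing $\eta$ by $\bar\eta$ lowers the loglikelihood by at most $1$ and moves the density by at most $Cn^{-1}\log n$ in squared Hellinger distance. Inequality (16) now follows from (18) and the convexity of $J$ at the exponent $\bar\eta$.

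If $S\in\mathcal B_m$, Lemma 1(a) gives $\nabla\bar S^{\bar\eta}\ge(1+n^{-1})^{-b}\nabla S^{\bar\eta}$. Replacing $S$ by $\bar S$ therefore costs at most $b$ in loglikelihood and $C/n$ in squared distance. Apply Step 2 with $y=C\log n$ to every $u$ and every $m$. Since $K_m\ge\log n$, (15) follows. ∎

**Proof of (5) and (6).** Suppose $A_m<\infty$, and take $e$ as in (4) with $Pe^2\le A_m+1/n$. Condition on the covariates, let $x_0$ minimize $\gamma_0^\top x_i$, and let $r$ be the likelihood ratio of the approximant in (4). Since $1/r\le2-r+2e^2$ and $r$ has conditional mean one, $\mathrm E\prod_ir(z_i)^{-1}\le(1+2Pe^2)^n$. Thus, outside probability $n^{-2}$,
$$\ell(\hat\theta_m)-\ell(\theta_0)\ge-2nA_m-C\log n\qquad\text{for all }m\le n^2.\tag{20}$$
With (15) this proves (5), which is trivial for $m>n^2$. By (3), it also gives
$$cnh^2(\hat\theta_{\hat m})+(\kappa-C_0)K_{\hat m}\le2nA_m+C\log n+\kappa K_m,\qquad m\in\mathcal M.$$
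This proves (6) with $\kappa_0=C_0+1$.

**Proof of (7).** Monotone functions with values in $[0,1]$ are covered by $e^{C/\delta}$ brackets of $L_2[0,1]$ size $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). We can therefore partition all parameters into $e^{C/\delta}$ cells with the following property. On each cell, $\gamma$ and $x_0$ vary by at most $\delta$, and $S(t)^{1/b}$ varies by at most $w(t)$, where $\int_0^1w^2\le\delta^2$ and $w(0)=0$.

On a cell, $r_\theta$ varies by at most $C\{\delta+w(L)+w(R)\}/G$. The densities in (IC) are bounded and $q_0\asymp G$, so for small $\delta$,
$$P\Big[\frac{\{\delta+w(L)+w(R)\}^2}{G^2};\,G>\delta^2\Big]\le C\delta^2\log\frac1\delta,\qquad\nu(G\le\delta^2)\le C\delta^2.\tag{21}$$
Hence the densities $(q_\theta+q_0)/2$ have Hellinger bracketing entropy $\mathcal H(u)\le Cu^{-1}\log^{1/2}(1/u)$ for small $u$.

Theorem 1 of Wong and Shen (1995) states the following. If $\int_{\delta^2/256}^{\sqrt2\delta}\mathcal H^{1/2}(u/C)du\le c\sqrt n\delta^2$, then outside probability $4e^{-cn\delta^2}$, every density in the class at distance at least $\delta$ from $q_0$ has likelihood ratio below $e^{-cn\delta^2}$. Apply it for each $m\le n^2$ with $\delta^2=C(A_m+n^{-2/3}\log^{1/3}n)$ and $C$ large. Now (7) follows from (20), the nesting of the models, $(1+r)/2\ge\sqrt r$, and $h((q_\theta+q_0)/2,q_0)\ge h(\theta)/4$. ∎

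### 6.5 Proof of Theorem 2

Since $k^{-2}\le\omega(1/k)\le1$, the minimizer $k$ in (8) satisfies $n^c\le k\le2n^{1/(2\rho+1)}$. The least $m$ with $k_m\ge k$ then belongs to $\mathcal M$ and has $K_m\le Ck$. Use this $m$ in (6) and apply Lemma 2. The bound $h^2\le2$ gives the statement in expectation, and the Borel–Cantelli lemma gives the almost sure statement. Under (B2′) take $k=n^{1/(2\rho+1)}$. In the analytic case take $m=\lceil\log^3n\rceil$.

It remains to check the table. In design I, $P(G=0)>0$. Under (IC),
$$\omega(\epsilon)\asymp\epsilon^2+\iint_{u<v}\min\{v-u,\ \epsilon^2/(v-u)\}\,\bar g_2(u,v)\,du\,dv.$$
In design II, $\bar g_2(u,v)\le C(v-u)$. In design III, $\bar g_2$ is bounded below near a point of the diagonal. ∎

### 6.6 Proof of Theorem 3

We prove the first statement for every $C^\rho$ ball in $\mathcal F$, with $c$ depending on the ball. Let $F^\circ$ be the distribution function of its center, which we may take interior to $\mathcal F$. Choose an interval on which $P(t\in W)$, the inspection intensity, or $\bar g_2$ is bounded below, according to the design.

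Place a number of order $k$ of adjacent cells $[t_j,t_j+1/k]$ in this interval, where $k^{-2\rho}\omega(1/k)\asymp k/n\asymp\mathcal R_n$. Let $\phi\ne0$ be smooth and supported in $(0,1/2)$, and put
$$F_\sigma(t)=F^\circ(t)+\delta k^{-\rho-1}\sum_j\sigma_j\phi\{k(t-t_j)\},\qquad\sigma_j\in\{0,1\}.$$
For small $\delta$, the densities lie in the ball. By (13), the Kullback–Leibler divergence of each sample law from that of the center is at most $C\delta^2nk^{-2\rho}\omega(1/k)\le C\delta^2k$. When $\pi_0=1$, use instead the relative error $C\delta k^{-\rho}$ of the densities.

The Varshamov–Gilbert bound gives $e^{ck}$ vectors $\sigma$ at mutual Hamming distance at least $ck$. For two of them, $w=F_\sigma-F_{\sigma'}$ has $\int w^2\ge c\delta^2k^{-2\rho-2}$ and $\int w'^2\ge c\delta^2k^{-2\rho}$. In design I, $h^2\ge c\int w'^2$. In design II, $h^2\ge c\int w^2$ by (14). In design III,
$$h^2\ge c\iint\frac{\{w(u)-w(v)\}^2}{|u-v|}du\,dv\ge c\log k\int w^2,$$
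where the last step restricts $v$ to the right halves of the cells. In every case the separation is at least $c\delta^2\mathcal R_n$. For small $\delta$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives the first statement, for both losses.

Now let $\mathcal F_j$ be the set of $f\in\mathcal F$ for which the loss exceeds $\epsilon_n$ with probability at most $1/4$ for all $n\ge j$. By Fatou's lemma, $\mathcal F_j$ is closed in the complete metric space $\mathcal F$. By the first part, it has empty interior. Baire's theorem gives an $f$ outside every $\mathcal F_j$. ∎

### 6.7 Proof of Theorem 4

For $a\in\mathbb R^d$ and Lipschitz $v$ with $v(0)=0$, the derivative of $q_\theta$ in the direction $(a,v)$ is
$$\dot q_\theta(a,v)=\nabla\{\eta S^{\eta-1}v+a^\top(X-x_0)S^\eta\log S^\eta\}.$$
The score $s(a,v)=\dot q_{\theta_0}(a,v)/q_0$ is bounded by (13) and has mean zero.

**Lemma 5.** *There is a bounded $\tilde\ell$, not depending on $x_0$, such that $\mathcal I=P\tilde\ell\tilde\ell^\top$ is positive definite and $P\{\tilde\ell s(a,v)\}=\mathcal Ia$ for all $(a,v)$. For each $a$ and $x_0$ there is $v_a$ with $s(a,v_a)=a^\top\tilde\ell$ and Lipschitz constant at most $C\|a\|$. Under (RC), $v_a'$ also has Lipschitz constant at most $C\|a\|$.*

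*Proof.* Put $\vartheta=e^{\gamma_0^\top X}$. The substitution $v=-e^{\gamma_0^\top x_0}S_0\cdot(H+a^\top x_0\Lambda_0)$ turns $s(a,v)$ into
$$\dot\ell(a,H)=-\nabla\{\vartheta S_0(\cdot|X)(a^\top X\Lambda_0+H)\}/q_0 ,$$
the score of the path $(\gamma_0+ta,\Lambda_0+tH)$. It suffices to find, for each coordinate vector $a$, a Lipschitz $H$ with $H(0)=0$ that makes $\dot\ell(a,H)$ orthogonal to every $\dot\ell(0,\tilde H)$. These scores are the components of $\tilde\ell$.

On $\{T>U\}$ we have $\dot\ell(a,H)=-\vartheta\{a^\top X\Lambda_0(U)+H(U)\}$. By (B3), this cannot vanish almost surely unless $a=0$. So $\mathcal I$ will be positive definite.

Under (RC), $\dot\ell(a,H)$ is the integral of $a^\top X+H'/\lambda_0$ against the counting process martingale. The classical solution is $H'=-\lambda_0a^\top\bar X$, where $\bar X(t)=\mathrm E(X\vartheta;T\wedge U\ge t)/\mathrm E(\vartheta;T\wedge U\ge t)$. This $H'$ is Lipschitz.

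Under (IC) we regularize a singular integral equation and bound the derivative of its solution, following the idea of Geskus and Groeneboom (1999). Measure time on the scale $\Lambda_0(t)$, which is a bi-Lipschitz change of variable. Let $\mu$ be the image of Lebesgue measure on $[\tau_l,1]$, extend $g_2$ symmetrically, and put $w(u,v)=\vartheta^2/|e^{\vartheta u}-e^{\vartheta v}|$.

The likelihood is a product of Bernoulli factors, one for each interval entered alive, and their scores are martingale differences. With $U_0=0$ and $\Delta_jH=H(U_j)-H(U_{j-1})$, this gives
$$P\{\dot\ell(a,H)\dot\ell(0,\tilde H)\}=\mathrm E\sum_{j=1}^Nw(U_{j-1},U_j)\{a^\top X(U_j-U_{j-1})+\Delta_jH\}\Delta_j\tilde H.$$
Orthogonality therefore follows from the case $\delta=0$ of
$$\alpha_1(u)H(u)+\int\frac{\alpha_2(u,v)}{|u-v|+\delta}\{H(u)-H(v)\}d\mu(v)=y(u).\tag{22}$$
Here $\alpha_1(u)=\mathrm E\{w(0,u)g_1(u|X)\}$, $\alpha_2(u,v)=|u-v|\,\mathrm E\{w(u,v)g_2(u,v|X)\}$, and
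$$y(u)=-u\,\mathrm E\{a^\top Xw(0,u)g_1(u|X)\}-\int(u-v)\,\mathrm E\{a^\top Xw(u,v)g_2(u,v|X)\}d\mu(v).$$
The function $|u-v|w(u,v)$ is smooth and positive. Hence $\alpha_1$, $\alpha_2$ and $y$ are Lipschitz, and $\alpha_1+\int\alpha_2\,d\mu\ge c$.

For $\delta\in(0,1)$, the quadratic form of (22) is at least
$$c\,\mathrm E\sum_j(\Delta_jH)^2\ge c\,\mathrm E\sum_jH(U_j)^2\ge c\int H^2d\mu .$$
The Lax–Milgram theorem, used for this purpose by Zeng et al. (2016), gives a solution with $\int H^2d\mu\le C$. Solving (22) for $H(u)$ shows that $H$ is Lipschitz, say with least constant $M$. We bound $M$ uniformly in $\delta$.

Suppose $M\ge1$. The $L_2$ bound gives $\|H\|_\infty\le CM^{1/3}$. Put $Q(u,v)=\mathrm{sgn}(u-v)\{H(u)-H(v)\}/(|u-v|+\delta)$. Then $|Q|\le M$ and $|Q|\le(2M\|H\|_\infty/|u-v|)^{1/2}$, so $\int|Q|d\mu(v)\le CM^{2/3}$. Differentiating (22) gives, for almost every $u$,
$$\Big|\alpha_1H'(u)+\int\frac{\alpha_2\{H'(u)-Q\}}{|u-v|+\delta}d\mu(v)\Big|\le|y'|+|\alpha_1'H|+C\int|Q|d\mu\le CM^{2/3}.$$
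Changing signs if necessary, choose such a $u$ with $H'(u)\ge M-\delta$. Replacing $H'(u)$ by $M$ changes the left side by at most $C$. Since $M-Q\ge0$, the left side is at least
$$\alpha_1M+c\int\alpha_2(M-Q)d\mu-C\ge cM-CM^{2/3}.$$
Hence $M\le C$. The Arzelà–Ascoli theorem and dominated convergence give a Lipschitz solution for $\delta=0$. Extend it linearly to $H(0)=0$. ∎

**Linearization.** For $h=h(\theta)$ small and $S$ Lipschitz, we claim that
$$P|r_\theta-1-s(\gamma-\gamma_0,S-S_0)|\le Ch^2.\tag{23}$$
The left side is $\int|\nabla u|d\nu$, where $u$ is the first-order Taylor remainder of $S^\eta$ in $(\gamma,S)$. Since $S_0\ge c$, we have $|u|\le C(\|\gamma-\gamma_0\|^2+|S-S_0|^2)$. Under (IC), (23) follows from Lemma 3 because $N$ is bounded.

Under (RC), $P(U=1|X)\ge c$. Lemma 3 then gives $\|S-S_0\|_\infty\le Ch$, and $\int|q_\theta-q_0|d\nu\le2h$ gives $\int_0^1|S'-S_0'|\le Ch$. Since $|u'|\le Ch|S'-S_0'|+Ch^2$, (23) follows again.

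Writing $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$, we also have, for every $\theta$ and bounded $g$,
$$|P\{g(r_\theta-1)\}|\le2\|g\|_2h+\|g\|_\infty h^2.\tag{24}$$
Define the linear functional
$$\mathcal L_\theta(g)=\mathbb P_ng-P\{g\,s(\gamma-\gamma_0,S-S_0)\}.$$
By Lemma 5, $\mathcal L_\theta(a^\top\tilde\ell)=a^\top\{\mathbb P_n\tilde\ell-\mathcal I(\gamma-\gamma_0)\}$. Put $\delta_n=n^{-1/2-\epsilon/5}$.

**Lemma 6.** *Fix $x_0$, a vector $a$ with $\|a\|\le1$, and a survival function $V$ with $\|V'\|_\infty\le C$. Put $\sigma_\theta=\dot q_\theta(a,V-S)/q_\theta$ and $\sigma_0=s(a,V-S_0)$. Outside probability $Cn^{-6}$,*
$$\mathcal L_\theta(\sigma_0)\le\mathbb P_n\sigma_\theta+C\{1+\|a\|\max_i|\log S(L_i)|\}\{h^2(\theta)+\delta_n\}\tag{25}$$
*for all admissible $\theta=(\gamma,x_0,S)$ with $\ell(\theta)>-\infty$, $h(\theta)\le n^{-1/4}$ and $S\in\mathcal B_m$. Here $m$ is arbitrary under (IC), and $m\le n^{1-\epsilon}$ under (RC).*

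*Proof.* Let $2c_0=\inf_xS_0(1|x)$, and let $Y$ be the larger finite one of $L$ and $R$. Put $S^\circ=\max(S,c_0)$, $\theta^\circ=(\gamma,x_0,S^\circ)$ and $\mathcal E=\{S(Y)\le c_0\}$. By Lemma 3, $P(\mathcal E)\le Ch^2$, and $\mathcal E$ is empty under (RC). The densities $q_\theta$ and $q_{\theta^\circ}$ agree off $\mathcal E$. Therefore $\int|q_\theta-q_{\theta^\circ}|d\nu\le2\int_{\mathcal E}q_\theta\,d\nu\le Ch^2$, and $h(\theta^\circ)\le Ch$.

The product rule gives $\dot q_{\theta^\circ}(a,V-S^\circ)=\alpha q_0+\xi q_{\theta^\circ}$, where
$$\alpha=\frac{\eta S^\circ(L)^{\eta-1}\nabla V}{q_0},\qquad\xi=\frac{\eta V(R)\nabla(S^\circ)^{\eta-1}+a^\top(X-x_0)\nabla\{(S^\circ)^\eta\log(S^\circ)^\eta\}}{\nabla(S^\circ)^\eta}-\eta .$$
For finite $R$, the fraction in $\xi$ is a ratio of divided differences of smooth functions on $[c_0,1]$, and we extend it by continuity. Thus $\alpha\ge0$ and $\xi$ are bounded, and Lipschitz in $(\gamma,S^\circ(L),S^\circ(R))$. At $\theta_0$ their sum is $\sigma_0$, so $\|\alpha+\xi-\sigma_0\|_2\le Ch$ by Lemma 3.

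Write $r=r_{\theta^\circ}$ and $g_\theta=\alpha(2-r)_++\xi$. Then $g_\theta$ is bounded and $\|g_\theta-\sigma_0\|_2\le Ch$. Telescoping gives $P(\alpha+\xi r)=0$. Hence, by (23) and (24),
$$Pg_\theta\ge P\{\alpha(2-r)+\xi\}=-P\{(\alpha+\xi)(r-1)\}\ge-P\{\sigma_0s(\gamma-\gamma_0,S-S_0)\}-Ch^2.$$

Off $\mathcal E$, $\sigma_\theta=\alpha/r+\xi\ge g_\theta$. At a sample point in $\mathcal E$, we have $\nabla(S^{\eta-1}V)\ge0$ because $\eta\ge1$. Also $\nabla(S^\eta\log S^\eta)/q_\theta$ is the mean of $1+\log y$ over $[S(R)^\eta,S(L)^\eta]$, so its absolute value is at most $2+b|\log S(L)|$. At such a point, $\sigma_\theta\ge g_\theta-C\{1+\|a\||\log S(L)|\}$.

It remains to show that $\mathbb P_n-P$ is uniformly $O(\delta_n)$ on the functions $g_\theta-\sigma_0$ and $1_{\mathcal E}$. These are bounded and have $L_2$ norm at most $Cn^{-1/4}$. Let $\mathcal J$ be their bracketing integral up to that radius. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum by $C(\mathcal J+\mathcal J^2)n^{-1/2}$. By the inequality of Talagrand (1996), outside probability $n^{-6}$ the supremum is at most
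$$C\{(\mathcal J+\mathcal J^2)n^{-1/2}+n^{-3/4}\log n\}.$$
The sets $\mathcal E$ are half-lines in $Y$. Under (IC), $g_\theta$ varies by at most $C\{\delta+w(L)+w(R)\}/G$ on each cell used in (21), so $\mathcal J\le Cn^{-1/8}\log n$. Under (RC), $g_\theta$ is $Cm$-Lipschitz in $(\gamma,S')$ for the sup norm. By (12), its sup-norm entropy at radius $u$ is at most $C\sqrt m\log^{3/2}(m/u)$, so $\mathcal J\le Cn^{-\epsilon/4}\log n$. Both bounds suffice. ∎

**Feasible perturbations.** The MABLE may have many zero coefficients. We therefore move it toward an interior point of the model, a device related to that of Shen (1997).

Let $a$ be a small fixed multiple of a coordinate vector, of either sign. Let $v=v_a$, and let $v_m$ be the classical Bernstein polynomial of $v$ of degree $m+1$. Then $v_m(0)=0$, and $v_m'=\sum_iw_i\beta_{mi}$ with $(m+1)|w_i|\le C\|a\|$. The coefficients of $S_m^*$ are of exact order $1/m$, and $S_m^*(1)\ge2c_0$. Raising the degree does not increase $(m+1)\max_i|w_i|$. So, with $m'=m\lceil\log n\rceil$ and a small constant $c_1$,
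$$S_m^*+v_m\in\mathcal B_m,\qquad S_{m'}^*+c_1(S_{m'}^*-S_m^*)\in\mathcal B_{m'},\qquad S_{m'}^*+c_1(v_{m'}-v_m)\in\mathcal B_{m'}.\tag{26}$$
All three functions have bounded derivatives and are at least $c_0$.

The functions $w=S_0-S_m^*$ and $w=v-v_m$ have $\|w\|_\infty\le Cm^{-1/2}$. Their derivatives are $O(1)$ under (IC) and $O(m^{-1/2})$ under (RC). By (13), $\|s(0,w)\|_2\le C\zeta_m$, where $\zeta_m=m^{-1/2}\log m$.

Apply Lemma 6 with the vector $a$ to the first function in (26), and with the zero vector to the other two. Apply Bernstein's inequality to the two scores $s(0,w)$. Do this for every $m\in\mathcal M$ and every $x_0=x_i$, conditioning on $z_i$. Omitting that observation changes the bounded empirical means involved by $O(1/n)$. There are $O(n^3)$ applications, so almost surely all the conclusions hold for all large $n$. We work on this event and on those of Theorem 1 and Lemma 4.

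Put $\bar\rho=\rho+1$ under (IC) and $\bar\rho=\rho$ under (RC). Then $\bar\rho\ge1$ and $A_m\le Cm^{-\bar\rho}\log m$. For $m\in\mathcal N_n\cup\{\hat m\}$, write $\hat\theta=\hat\theta_m$ and $h=h(\hat\theta)$. Theorem 1 gives $h^2\le\delta_n$, so $\hat\gamma$ is interior to $\Gamma$. For the selected degree it gives
$$h^2\le n^{-2\bar\rho/(2\bar\rho+1)+o(1)},\qquad\hat m\le n^{2/(2\bar\rho+1)+o(1)}.\tag{27}$$

We next show that $\max_i|\log\hat S(L_i)|\le C\log n$. This is clear under (RC). Under (IC), optimality in the direction of $V(t)=1-t/2\in\mathcal B_m$ gives $\mathbb P_n\{\eta\nabla(\hat S^{\eta-1}V)/q_{\hat\theta}\}\le b$. Each summand is at least $G_i/\{2\hat S(L_i)\}$. Since $P(G<n^{-2})\le Cn^{-4}$, eventually $\min_iG_i\ge n^{-2}$, and the claim follows.

Among the minimizers of $\hat\gamma^\top x_i$, choose $x_0$ to minimize $a^\top x_i$. This does not change $q_{\hat\theta}$, and $x_0$ remains the baseline for $\hat\gamma+ta$ for small $t\ge0$. Write $\mathcal L=\mathcal L_{\hat\theta}$ and
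$$\tau_m=\mathcal L\{s(0,S_0-S_m^*)\},\qquad\tau_m'=\mathcal L\{s(0,v-v_m)\}.$$
With $V=S_m^*+v_m$, the path $(\hat\gamma+ta,x_0,\hat S+t(V-\hat S))$ is feasible. Hence $\mathbb P_n\sigma_{\hat\theta}\le0$, and (25) yields
$$a^\top\{\mathbb P_n\tilde\ell-\mathcal I(\hat\gamma-\gamma_0)\}\le\tau_m+\tau_m'+C\delta_n\log n.\tag{28}$$
If $m>n^2$, use the approximants of degree $n^2$ here. For every $l\in\mathcal M$, Bernstein's inequality, (23) and (24) give
$$|\tau_l|+|\tau_l'|\le C\zeta_l\{h+\sqrt{n^{-1}\log n}\}+C\delta_n.\tag{29}$$

**Degrees in $\mathcal N_n$.** For $m\le n^2$, (5) bounds (29) at $l=m$ by
$$C\{m^{-(\bar\rho+1)/2}+m^{-1/4}n^{-1/2}\}\log^2n+C\delta_n.$$
This is $o(n^{-1/2})$ uniformly on $\mathcal N_n$. For $m>n^2$, use $\zeta_{n^2}\le Cn^{-1}\log n$.

**The selected degree.** Here (29) is insufficient, because $\hat m$ may be as small as $\log^3n$. We use instead the fact that no larger degree was preferred, a comparison across scales in the spirit of Lepski (1990).

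Put $m_0=\hat m$ and $m_{j+1}=m_j\lceil\log n\rceil$. Stop at the first $j_*$ with $m_{j_*}\ge n^{2/(2\bar\rho+1)}$. Then $j_*=O(\log n/\log\log n)$, and all $m_j\le n^{2/3+o(1)}$ by (27). For $j<j_*$ put $y_j=\zeta_{m_j}\sqrt{K_{m_{j+1}}/n}$. Since $m_j\ge(\log n)^{3+j}$,
$$\sqrt n\,y_j\le Cm_j^{-1/5}\sqrt{\log n}\le C(\log n)^{-1/10-j/5}.\tag{30}$$

Fix $j<j_*$, and write $\zeta=\zeta_{m_j}$ and $K=K_{m_{j+1}}$. Let $V$ be the second or third function in (26) at $m=m_j$, and let $\sigma_0=s(0,V-S_0)$. By (13) and Lemma 3, $\|\sigma_0\|_2\le C\zeta$ and $h(\hat\gamma,x_0,V)\le C(h+\zeta)$. Put
$$\theta_t=(\hat\gamma,x_0,\hat S+t(V-\hat S)),\qquad t=\min\{1/2,\ \zeta^{-1}\sqrt{K/n}\}.$$
By (16) and (30), $h^2(\theta_t)\le C(\delta_n+y_j)=o(n^{-1/2})$, so Lemma 6 applies to $\theta_t$.

By (3), $\ell(\theta_t)-\ell(\hat\theta)\le\kappa K$. Concavity in $t$ then gives
$$n\mathbb P_n\sigma_{\theta_t}=(1-t)\frac{d}{dt}\ell(\theta_t)\le\kappa K/t.$$
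By (23), (24) and Lemma 3,
$$\mathcal L(\sigma_0)-\mathcal L_{\theta_t}(\sigma_0)=t\,P[\sigma_0\{\sigma_0-s(0,\hat S-S_0)\}]\le Ct(\zeta^2+h^2).$$
Inserting these bounds in (25), and using $K/n\le\delta_n$, we obtain $\mathcal L(\sigma_0)\le C(y_j+\delta_n)$. For the two choices of $V$, this reads
$$c_1(\tau_{m_j}-\tau_{m_{j+1}})-\tau_{m_{j+1}}\le C(y_j+\delta_n),\qquad c_1(\tau'_{m_j}-\tau'_{m_{j+1}})-\tau_{m_{j+1}}\le C(y_j+\delta_n).$$
Thus $\bar\tau_j=\max(\tau_{m_j},\tau_{m_j}',0)$ satisfies $\bar\tau_j\le C_1(\bar\tau_{j+1}+y_j+\delta_n)$, and
$$\bar\tau_0\le\sum_{j<j_*}C_1^{j+1}(y_j+\delta_n)+C_1^{j_*}\bar\tau_{j_*}.$$
By (30), the terms $y_j$ contribute $O\{n^{-1/2}(\log n)^{-1/10}\}$. By (27) and (29), $\bar\tau_{j_*}\le n^{-(\bar\rho+1)/(2\bar\rho+1)+o(1)}+C\delta_n$. Since $C_1^{j_*}=n^{o(1)}$, we conclude that $\bar\tau_0=o(n^{-1/2})$.

The right side of (28) is therefore at most $o(n^{-1/2})$, uniformly over $\mathcal N_n\cup\{\hat m\}$. Taking both signs of $a$ in each coordinate proves (9). The central limit theorem and the Hartman–Wintner law of the iterated logarithm, applied to the bounded vectors $\mathcal I^{-1}\tilde\ell(z_i)$, give the remaining statements. ∎
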